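# Identifying Hierarchies from Minimal Support: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A transitively-closed directed acyclic graph (DAG) can be recovered from part of its adjacency matrix. Rozonoyer et al. [2024] gave an algorithm that selects entries for this purpose, and proved that its output is a smallest set identifying the graph among all transitively-closed digraphs.

We give a short, self-contained proof that treats edges and non-edges alike. Each entry receives a positive weight, chosen so that whenever two entries force a third by transitivity, the weight of the third is the sum of theirs. The lightest entry on which a competing graph is wrong is therefore unforced, and the unforced entries are the ones the algorithm keeps. The proof also shows that every identifying set contains them all.

## 1 Introduction

Take the hierarchy on $\{1,2,3,4\}$ with edges $1\to2$, $2\to3$, $1\to3$ and $1\to4$, shown in Figure 1(a). Someone who knows that it is transitively closed needs only the six entries in Figure 1(b). For instance, $2\to3$ is present and $2\to4$ is absent, so $3\to4$ must be absent. In Figure 1(c) these three entries carry the numbers $1$, $2$ and $3=1+2$.

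$$
\underset{\text{(a)}}{\begin{pmatrix}\cdot&1&1&1\\0&\cdot&1&0\\0&0&\cdot&0\\0&0&0&\cdot\end{pmatrix}}
\qquad
\underset{\text{(b)}}{\begin{pmatrix}\cdot&1&?&1\\?&\cdot&1&0\\?&0&\cdot&?\\?&?&0&\cdot\end{pmatrix}}
\qquad
\underset{\text{(c)}}{\begin{pmatrix}\cdot&1&2&3\\5&\cdot&1&2\\6&5&\cdot&3\\7&6&5&\cdot\end{pmatrix}}
$$

*Figure 1: (a) An adjacency matrix. (b) The entries not forced by two others. (c) The weights of Section 3.2.*

Any single entry that is forced by two others can be erased. Erasing many is riskier, because the deductions that restore them might depend on each other in a circle. The question is therefore: **why can all the forced entries be erased at once?**

Rozonoyer et al. [2024, Theorem 1] prove that they can, and that what remains is optimal. They handle the edges through the transitive reduction. For the non-edges they construct an auxiliary order, analyze it by induction, prove it antisymmetric, and prune along it by a second induction.

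Here one identity replaces these steps: the additivity seen in Figure 1(c) always holds. We define forced entries (Section 3.1), show that the unforced ones are sufficient and necessary (Section 3.2), and check that the algorithm returns them (Section 3.3). The proof makes one extremal choice, and neither sufficiency nor necessity requires a case distinction. The only outside fact it uses is that a DAG has a topological ordering. Section 3.4 treats the variant in which competing graphs must be acyclic. Appendix A credits and compares the closest arguments from order theory and learning theory.

## 2 Background

### 2.1 Digraphs

Fix a set $V$ of $n$ vertices, and write $uv$ for an ordered pair of distinct vertices. A digraph is $G=(V,E)$, where $E$ is a set of such pairs. The remaining pairs form $\overline E$. We call $G$ *transitively closed* if $xy,yz\in E$ implies $xz\in E$ for all distinct $x,y,z$. As in Rozonoyer et al. [2024], loops are disregarded, so such a digraph may contain cycles.

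The *transitive closure* $F^{\mathrm{tc}}$ of an edge set $F$ consists of the pairs $uv$ joined by a directed path in $F$. For a transitively-closed DAG, the *transitive reduction* $E^{\mathrm{tr}}$ is the edge set $F$ of least size with $F^{\mathrm{tc}}=E$. Its uniqueness [Aho et al., 1972] will also follow from our proof.

### 2.2 Signed Digraphs (Sidigraphs)

An *entry* is a signed pair: $uv^+$ asserts that $uv$ is an edge, and $uv^-$ that it is not. We write $\bar e$ for the entry $e$ with its sign changed. A *sidigraph* $H=(V,E^+,E^-)$ has disjoint sets of positive and negative edges, and we identify it with its set of entries. The whole adjacency matrix of $G$ is the sidigraph $G^\pm=(V,E,\overline E)$.

**Definition 1** (Rozonoyer et al., 2024). A sidigraph $H$ **distinguishes** $G$ among a class of digraphs if $G$ is the one and only member $K$ of the class with $H\subseteq K^\pm$.

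Unless another class is named, the class is that of all transitively-closed digraphs on $V$. The algorithm of Rozonoyer et al. is the following.

> **Algorithm 1** (FindMinDistinguisher). The input is a transitively-closed DAG $G=(V,E)$. Start from $E^*=\overline E$. For every $xz\in\overline E$:
>
> (i) for every $xy\in E$, delete $yz$ from $E^*$;
>
> (ii) for every $yz\in E$, delete $xy$ from $E^*$.
>
> Return $H^*=(V,E^{\mathrm{tr}},E^*)$.

## 3 Distinguishing Hierarchies via Weights

Throughout this section, $G=(V,E)$ is a transitively-closed DAG.

### 3.1 Violations and Forced Entries

**Definition 2.** A **violation** is a set of entries $\{xy^+,\,yz^+,\,xz^-\}$ with $x,y,z$ distinct.

Thus a digraph $K$ is transitively closed exactly when $K^\pm$ contains no violation.

**Definition 3.** An entry $e\in G^\pm$ is **forced** if $\{\bar e,f,g\}$ is a violation for some $f,g\in G^\pm$. Let $S$ be the set of unforced entries of $G^\pm$.

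### 3.2 Sufficiency and Necessity of the Unforced Entries

**Proposition 1.** *$S$ distinguishes $G$.*

*Proof.* Number the vertices $1,\dots,n$ so that $u<v$ for every $uv\in E$, and define weights

$$w(uv^+)=v-u,\qquad w(uv^-)=n-(v-u).$$

Every entry of $G^\pm$ has positive weight. Opposite entries satisfy $w(e)+w(\bar e)=n$. Every violation also has total weight $n$, since

$$(y-x)+(z-y)+n-(z-x)=n.$$

Let $K\ne G$ be transitively closed, and let $e$ be a lightest entry of $G^\pm\setminus K^\pm$. Then $\bar e\in K^\pm$. Suppose that $\{\bar e,f,g\}$ is a violation with $f,g\in G^\pm$. We have

$$w(f)+w(g)=n-w(\bar e)=w(e),$$

so $f$ and $g$ are both strictly lighter than $e$. By the choice of $e$, they lie in $K^\pm$. Then $K^\pm$ contains the violation, which is impossible. Hence $e\in S$, and $S\not\subseteq K^\pm$. $\square$

**Proposition 2.** *Every sidigraph $H$ that distinguishes $G$ contains $S$.*

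*Proof.* Let $e\in G^\pm\setminus H$, and obtain $K$ from $G$ by replacing $e$ with $\bar e$. Since $H\subseteq K^\pm$ and $K\neq G$, there is a violation in $K^\pm$. There is none in $G^\pm$, so this violation consists of $\bar e$ and two entries of $G^\pm$. Hence $e$ is forced. $\square$

### 3.3 Optimality of the Algorithm

It remains to recognize $S$ as the output of Algorithm 1.

**Theorem 1.** *Let $G$ be a transitively-closed DAG and let $H^*$ be the output of Algorithm 1. A sidigraph $H$ distinguishes $G$ among transitively-closed digraphs if and only if*

$$H^*\subseteq H\subseteq G^\pm .$$

*In particular, $H^*$ distinguishes $G$, and every other sidigraph that does so has more edges.*

*Proof.* By Propositions 1 and 2, it suffices to show that $H^*=S$.

If $e$ is negative, then $\bar e$ can occur in a violation as $yz^+$ or as $xy^+$. Requiring the other two entries to lie in $G^\pm$ gives precisely deletion rule (i) or (ii), respectively. (In both rules $x,y,z$ are automatically distinct.) So the negative edges of $S$ are $E^*$.

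The positive edges of $S$ form the set $C$ of those $xz\in E$ for which no $y$ has $xy,yz\in E$. Since $C\subseteq C^{\mathrm{tc}}\subseteq E$, the transitively-closed digraph $(V,C^{\mathrm{tc}})$ agrees with $S$, and Proposition 1 gives $C^{\mathrm{tc}}=E$. Moreover, every $F$ with $F^{\mathrm{tc}}=E$ contains $C$, because an inner vertex $y$ of an $F$-path from $x$ to $z$ has $xy,yz\in E$. So $C=E^{\mathrm{tr}}$. $\square$

The last sentence of Theorem 1 is the theorem of Rozonoyer et al. [2024], together with uniqueness of the optimum.

### 3.4 Distinguishing Among DAGs

The formal theorem of Rozonoyer et al. allows competing graphs to have cycles, whereas their abstract speaks of identification among DAGs. The two optima can differ. If $G$ is a single edge $1\to2$, then $H^*=\{12^+,21^-\}$, but among DAGs the entry $12^+$ is enough. In general, let $H^\circ$ be $H^*$ without the entries $uv^-$ for which $vu\in E$.

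**Corollary 1.** *A sidigraph $H$ distinguishes $G$ among transitively-closed DAGs if and only if $H^\circ\subseteq H\subseteq G^\pm$.*

*Proof.* A transitively-closed DAG that agrees with $H^\circ$ contains $E^{\mathrm{tr}}$. It therefore contains $E$, and no reversal of an edge of $E$. So it agrees with $H^*$ and equals $G$.

Conversely, changing the sign of one entry $e\in H^\circ$ in $G^\pm$ creates no violation, as $e$ is unforced. It creates no 2-cycle, by the definition of $H^\circ$. A transitively-closed digraph without 2-cycles is acyclic, since any longer cycle can be shortened. The result is a transitively-closed DAG that differs from $G$ only at $e$, so $H$ must contain $e$. $\square$

## 4 Limitations

Proposition 1 uses acyclicity of $G$ only to make the weights positive, but the hypothesis cannot be dropped. In the complete digraph on three vertices every entry is forced, so $S$ is empty and does not distinguish the graph.

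Our contribution is the proof. The entries in $S$ are familiar objects in order theory, and the idea of Proposition 2 is known (Appendix A). We do not address the embedding experiments of Rozonoyer et al.

## 5 Conclusion

An unforced entry must be revealed, because changing it alone preserves transitivity. A forced entry need not be, because it follows from two lighter entries. These two observations determine every sidigraph that distinguishes a hierarchy, and FindMinDistinguisher returns the least one.

## References

A. V. Aho, M. R. Garey, and J. D. Ullman. The transitive reduction of a directed graph. *SIAM Journal on Computing*, 1(2):131–137, 1972.

F. Ansari, D. Dutta, and S. Das. Identifiability and order-dimension limits of in-context learning on partial orders. arXiv:2608.14004, 2026.

S. Bouc. The poset of posets. arXiv:1311.2219, 2013.

J.-P. Doignon and J.-C. Falmagne. Well-graded families of relations. *Discrete Mathematics*, 173:35–44, 1997.

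S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

J. Heitzig. The asymptotic complexity of partial sorting: How to learn large posets by pairwise comparisons. arXiv:math/0205049, 2002.

C. Liang, J. Ye, H. Zhao, B. Pursel, and C. L. Giles. Active learning of strict partial orders: A case study on concept prerequisite relations. arXiv:1801.06481, 2018.

B. Rozonoyer, M. Boratko, D. Patel, W. Zhao, S. Dasgupta, H. Le, and A. McCallum. Learning representations for hierarchies with minimal support. *Advances in Neural Information Processing Systems*, 37, 2024.

W. T. Trotter. *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press, 1992.

## A Related Work

### A.1 Covers and Critical Pairs

When $G$ is read as a partial order, the positive edges of $H^\circ$ are its *covers* and the negative edges are its *critical pairs* [Trotter, 1992]. Heitzig [2002, Lemma 1] bounds from below the number of comparisons needed to learn an order, by deleting one cover or adding one such pair. Proposition 2 is that argument, with the two operations merged. Bouc [2013, Lemma 3.4] also describes these one-pair changes.

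Doignon and Falmagne [1997] show that any two partial orders on a finite set are joined by a sequence of partial orders that corrects one differing pair at each step. Taking the first step gives the substance of Corollary 1, which we do not claim as new. Theorem 1 must also exclude competitors with cycles, and for that larger class the step-by-step property fails, as the example in Section 4 shows.

The standard tools can be adapted to prove Theorem 1 in four steps:

1. Refine chains to show that the covers generate the order.
2. Use a second extremal argument to move the ends of a wrongly added edge outward until it lies in $E^*$.
3. Check that deleting a cover preserves transitivity.
4. Check that adding a pair of $E^*$ preserves transitivity.

This is the simplest route we know from earlier ideas. Proposition 1 replaces steps 1 and 2 by a single choice that never examines the sign of an entry. Definition 3 makes steps 3 and 4 one observation. The device behind Proposition 1 resembles induction on height in a root system, where a non-simple positive root is a sum of two lower ones. We have not seen it applied to this problem.

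### A.2 Learning and Teaching Partial Orders

A distinguishing sidigraph is a *teaching set* in the sense of Goldman and Kearns [1995]. The three ways in which a violation forces an entry appear as separate deduction rules in Liang et al. [2018, Definition 3].

Ansari et al. [2026, Theorem 6] study teaching sets when all competitors are partial orders. Using separate arguments for the two signs and a formula for the closure after adding an edge, they show that the optimum for an order $P$ is the number of covers plus a minimum hitting-set size $\beta(P)$. They leave the complexity of that hitting-set problem undetermined. Comparing their formula with Corollary 1 shows that $\beta(P)$ is the number of critical pairs, which can be found in $O(n^3)$ time by inspecting all triples of vertices.
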